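# Sharp Limits of Uniqueness in a Mean-field Game of Optimal Investment with Convex Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field investment game of Calvia, Federico, Ferrari and Gozzi, a firm with capacity $x$ earns $xq^{-\beta}$, where $q$ is average capacity. We replace $x$ by a convex function $\Phi(x)$ whose derivative is bounded, bounded away from zero, and of elasticity at most $r\in(0,1)$. On the infinite horizon, the equilibrium is unique for all such $\Phi$ and all positive volatilities if and only if $\beta+r\le1$. When $\beta+r>1$, for an explicit interval of volatilities and every initial law, a suitable truncated power $\Phi'$ gives a set of equilibria of arbitrarily large Hausdorff dimension. On a finite horizon, for $\beta>1$ and large volatility, we obtain arbitrarily many equilibria when $q=\mathbb E[f(X)]$, with suitable $\Phi$ and $f$ of arbitrarily small relative curvature. Without noise and with identical initial capacities, each of these games has at most one equilibrium.

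**AMS 2020:** 49N80; 47H10; 91A16; 91B38; 93E20.

## 1. Introduction

In this paper, we determine how much convexity of revenue is compatible with uniqueness in the investment game of Calvia, Federico, Ferrari and Gozzi [6]. There, a firm's capacity $X$ is a geometric Brownian motion with depreciation rate $\delta$ and volatility $\sigma$, to which the firm adds at a quadratic cost. Revenue is $Xq^{-\beta}$, with $q=\mathbb E[X]$, and is discounted at rate $\rho$.

Those authors obtain a unique equilibrium on every finite horizon, and on the infinite horizon when $\beta<1+\rho/\delta$. It does not depend on $\sigma$, and on the infinite horizon it tends monotonically to a steady state. They suggest that existence and uniqueness persist under suitable monotonicity conditions. As a generalization they propose the profit $\Phi(X)F(\mathbb E[f(X)])$, with $\Phi$ and $f$ increasing [6, Sections 1 and 2.1].

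We keep their dynamics, their cost, and $F(q)=q^{-\beta}$. We take $\Phi$ convex, with $\Phi'$ bounded, bounded away from zero, and of elasticity at most $r\in(0,1)$. The index $f$ is increasing, Lipschitz, comparable to the identity, and of elasticity at most $b$. Each firm then has a unique optimal investment, which falls when $q$ rises. We prove the following.

* The equilibrium exists and is unique if $r+b\beta<1$. On the infinite horizon with $\sigma>0$, this also holds at equality (Theorem 4.1).
* On any finite horizon, if $\beta>1$ and $\sigma$ is large, suitable $\Phi$ and $f$ of arbitrarily small relative curvature give arbitrarily many equilibria (Theorem 4.2).
* On the infinite horizon with $f(x)=x$, the condition $\beta+r\le1$ cannot be weakened. When it fails, suitable $\sigma$ and $\Phi$ give a set of equilibria of arbitrarily large dimension (Theorem 4.4).

The Dixit–Stiglitz derivation in [6] always yields $\beta>1$. In that range, no positive bound on relative convexity preserves infinite-horizon uniqueness for all volatilities.

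The constructions rest on one observation. With multiplicative noise and convex revenue, most of the value of investing can come from the rare event that the firm becomes very large, which takes a nearly deterministic time $L$. Present capacity then responds to the price $L$ time units ahead. In Theorem 4.4 this gives, roughly, $\log q_t=-\gamma\log q_{t+L}$ with $\gamma>1$, an equation with many bounded solutions. We prove a uniform approximation of the best-response map and then obtain exact equilibria from fixed point theorems.

We now review the closest work. The monotonicity argument of Lasry and Lions [10] gives uniqueness when $f=\Phi$, so our examples necessarily have $f\neq\Phi$. Light and Weintraub [11] prove uniqueness of *stationary* equilibria under substitutability conditions. Graber and Mészáros [8] prove uniqueness for certain deterministic games with terminal costs of product form that are not Lasry–Lions monotone. Our examples show that substitutability alone does not determine time-dependent equilibria in the present stochastic model.

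The multiple equilibria of Bardi and Fischer [3], and of Dianetti, Federico, Ferrari and Floccari [7], come from imitation or strategic complementarity. Increasing returns are a known source of indeterminacy in general equilibrium models: see Benhabib and Farmer [5] and, with heterogeneous firms, Pavlov and Weder [13]. The linear step of our infinite-horizon proof is a continuous-time instance of the determinacy criteria of Onatski [12] and of Auclert, Rognlie and Straub [2]. To our knowledge, neither the threshold nor the examples below have appeared before.

Section 2 sets up the game and Section 3 solves the firm's problem. Section 4 proves the three theorems. Section 5 shows that the multiplicity disappears without noise when initial capacities are identical.

### 1.1. Notation

For $T=\infty$, the symbol $[0,T]$ means $[0,\infty)$. Inequalities between controls hold $\mathbb P\otimes\mathrm{Leb}$-a.e. The letters $c,C$ denote positive constants that may change from line to line.

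## 2. The stochastic model

Fix $\rho,\delta,\beta,\sigma>0$ and $T\in(0,\infty]$. Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $\xi>0$ be $\mathcal F_0$-measurable and integrable.

The set $\mathcal U$ of controls consists of the nonnegative progressively measurable $u$ with $\|u\|^2:=\mathbb E\int_0^Te^{-\rho t}u_t^2\,dt<\infty$. Capacity solves $dX=(u-\delta X)\,dt+\sigma X\,dB$ with $X_0=\xi$. Thus
$$X^u_t=Y_t\xi+\int_0^tY_{v,t}u_v\,dv,\qquad Y_t:=e^{\sigma B_t-(\delta+\sigma^2/2)t},\qquad Y_{v,t}:=Y_t/Y_v.\tag{2.1}$$

**Assumption 2.1.** We have $\Phi\in\mathcal R_r$ and $f\in\mathcal I_b$ for some $r\in(0,1)$ and $b\ge1$, where the two classes are defined as follows.

* $\Phi\in\mathcal R_r$ means that $\Phi(x)=\int_0^x\phi$, where $\phi$ is continuous and nondecreasing, $\underline\phi:=\inf\phi>0$, $\overline\phi:=\sup\phi<\infty$, and $\phi(ax)\le a^r\phi(x)$ for $a\ge1$.
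* $f\in\mathcal I_b$ means that $f$ is Lipschitz and strictly increasing on $[0,\infty)$, $f(0)=0$, $\inf_{x>0}f(x)/x>0$, and $f(ax)\le a^bf(x)$ for $a\ge1$.

The identity belongs to all these classes. A *price* is a measurable function $P:[0,T]\to(0,\infty)$ for which
$$z^P_t:=\int_t^Te^{-(\rho+\delta)(s-t)}P_s\,ds$$
is bounded. Given a price, the firm maximizes
$$J_P(u):=\mathbb E\int_0^Te^{-\rho t}\Big(P_t\Phi(X^u_t)-\tfrac12u_t^2\Big)dt.$$

**Definition 2.2.** A pair $(u,q)$ is an *equilibrium* if $P=q^{-\beta}$ is a price, $u$ maximizes $J_P$ on $\mathcal U$, and $q_t=\mathbb E[f(X^u_t)]$ for all $t$.

For $\Phi=f=\mathrm{id}$ this is the class of equilibria of [6], with one exception. We omit the requirement $q^{-\beta}\in L^1(0,\infty)$ listed there for $T=\infty$, since the constant equilibrium of [6] does not meet it.

We will use two changes of measure. Put
$$\lambda(a):=\tfrac12\sigma^2a(a-1)-\delta a,$$
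so that $\mathbb E[Y_{t,s}^a]=e^{\lambda(a)(s-t)}$. Let $\mathbb P^{a,t}$ have density $e^{-\lambda(a)(s-t)}Y_{t,s}^a$ on $\mathcal F_s$, for each finite $s\ge t$. This measure agrees with $\mathbb P$ on $\mathcal F_t$. Under it, $s\mapsto\log Y_{t,t+s}$ is a Brownian motion with volatility $\sigma$ and drift $\lambda'(a)$, independent of $\mathcal F_t$.

## 3. The optimization problem

The functional $J_P$ need not be concave, but its first-order condition still identifies the optimum. Define
$$(\mathcal T_Pu)_t:=\mathbb E\Big[\int_t^Te^{-\rho(s-t)}Y_{t,s}P_s\,\phi(X^u_s)\,ds\,\Big|\,\mathcal F_t\Big].$$
The next proof combines Thompson's metric [14] with the ascent inequality of the concave–convex procedure [15]. This section is also valid for $\sigma=0$.

**Proposition 3.1.** *For every price $P$, the functional $J_P$ has a unique maximizer $u^P$. It is the unique fixed point of $\mathcal T_P$ and the limit of the iterates $\mathcal T_P^j0$, and*
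$$\underline\phi\,z^P\le u^P\le\overline\phi\,z^P.\tag{3.1}$$
*If $P\le a\tilde P$ with $a\ge1$, then $u^P\le a^{1/(1-r)}u^{\tilde P}$.*

*Proof.* Let $d(u,v)$ be the least $d\ge0$ with $e^{-d}v\le u\le e^dv$. The map $\mathcal T_P$ sends $\mathcal U$ into the order interval (3.1), which is complete for $d$ and has diameter at most $\log(\overline\phi/\underline\phi)$. The map preserves order. For $a\ge1$ we have $X^{au}\le aX^u$, hence $\mathcal T_P(au)\le a^r\mathcal T_Pu$. So $\mathcal T_P$ is an $r$-contraction on that interval, and all its orbits converge to one fixed point $u^P$.

By (2.1) and Fubini's theorem, the expected revenues of $u$ and $v$ differ by at most $\overline\phi\,\mathbb E\int_0^Te^{-\rho t}z_t^P|u_t-v_t|\,dt$. The revenue of the zero control is at most $\overline\phi z_0^P\mathbb E\xi$. Hence $J_P$ is finite and continuous for $\|\cdot\|$. Convexity of $\Phi$ and Fubini's theorem give
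$$J_P(v)-J_P(u)\ge\langle\mathcal T_Pu,v-u\rangle-\tfrac12\|v\|^2+\tfrac12\|u\|^2 .$$
For $v=\mathcal T_Pu$ the right side equals $\frac12\|\mathcal T_Pu-u\|^2$. Iterating yields
$$J_P(u^P)\ge J_P(u)+\tfrac12\|\mathcal T_Pu-u\|^2,$$
so $u^P$ is the only maximizer.

Finally, $v=a^{1/(1-r)}u^{\tilde P}$ satisfies $\mathcal T_Pv\le v$. Therefore $u^P=\lim_j\mathcal T_P^jv\le v$. ∎

Set $Q_t(P):=\mathbb E[f(X_t^{u^P})]$ and $\Gamma(q):=Q(q^{-\beta})$. Equilibria correspond to fixed points of $\Gamma$, and we identify an equilibrium with its path $q$. By Proposition 3.1 with $a=1$, the map $\Gamma$ reverses order.

**Lemma 3.2.**

1. *Each $Q(P)$ is bounded and continuous, and $\inf P>0$ implies $\inf Q(P)>0$. In particular, $\log q$ is bounded at every equilibrium.*
2. *For each $M$, the family $\{Q(P):P\le M\}$ is bounded and equicontinuous. If prices $P^i\le M$ converge pointwise to a price $P$, then $Q(P^i)\to Q(P)$ locally uniformly.*

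*Proof.* We have
$$\mathbb EX_t=e^{-\delta t}\mathbb E\xi+\int_0^te^{-\delta(t-v)}\mathbb Eu_v\,dv,\tag{3.2}$$
and $\mathbb E|X_{t+h}-X_t|\le\mathbb EX_t\,\mathbb E|Y_h-1|+h\|u\|_\infty$. Together with (3.1) and the assumptions on $f$, these give the bounds and the equicontinuity.

For fixed $j$, induction and dominated convergence give $\mathcal T^j_{P^i}0\to\mathcal T_P^j0$ a.e. Moreover, $d(\mathcal T^j_P0,u^P)\le r^{j-1}\log(\overline\phi/\underline\phi)$ for every price. Hence $u^{P^i}\to u^P$ boundedly a.e., which proves the last assertion. ∎

## 4. Uniqueness and multiplicity of equilibria

We begin with the positive result that the examples will match.

**Theorem 4.1.** *Under Assumption 2.1, there is exactly one equilibrium if $r+b\beta<1$. The same holds if $r+b\beta=1$ and $T=\infty$.*

*Proof.* By Lemma 3.2, $\Gamma$ acts on the continuous functions with bounded logarithm, and this space contains all equilibria. Proposition 3.1 gives
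$$\|\log\Gamma(q)-\log\Gamma(\tilde q)\|_\infty\le\frac{b\beta}{1-r}\,\|\log q-\log\tilde q\|_\infty .$$
Banach's theorem proves the first assertion.

Now let $r+b\beta=1$ and $T=\infty$, so that $\beta<1$. If $M^{-1}\le q\le M$, then (3.1) and (3.2) give $cM^{-\beta}\le\Gamma(q)\le CM^\beta$, with $c,C$ independent of $M$. This order interval is therefore invariant for large $M$. Lemma 3.2 and the Schauder–Tychonoff theorem give existence.

Suppose that two equilibria have controls $u\ne\tilde u$. Both controls are bounded and bounded away from zero, so $d:=d(u,\tilde u)\in(0,\infty)$. We have $X\le e^d\tilde X$ and $P\le e^{b\beta d}\tilde P$. Choose $x_0$ with $e^{rd}\phi(x_0)>\overline\phi$. Then
$$\phi(X_s)\le e^{rd}\phi(\tilde X_s)-c\,\mathbf 1_{\{\tilde X_s\ge x_0\}}.$$
For $s\ge t+1$ we have $\tilde X_s\ge c\int_{s-1}^sY_{v,s}\,dv$. Under $\mathbb P^{1,t}$, this integral is independent of $\mathcal F_t$ and has a fixed law with unbounded support.

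Since $\inf\tilde P>0$, the fixed point equations now give $u\le e^d\tilde u-c$. By symmetry, $\tilde u\le e^du-c$. As the controls are bounded, this contradicts the minimality of $d$. ∎

### 4.1. The finite time horizon case

For $\beta<1$, Theorem 4.1 gives uniqueness at every volatility once $r$ and $b-1$ are small. This fails for every $\beta>1$.

**Theorem 4.2.** *Fix $T<\infty$, $\beta>1$, $\eta\in(0,1)$, $n\ge2$, and any $\rho,\delta,\xi$. For every sufficiently large $\sigma$, there are smooth $\Phi\in\mathcal R_\eta$ and $f\in\mathcal I_{1+\eta}$, with $|xf''(x)|\le\eta f'(x)$, for which the game has at least $n$ equilibria.*

Let $G,\Psi$ be smooth positive functions on $[0,T]$, with $\Psi$ nondecreasing. Extend $g(s):=e^{\delta s}G(s)$ and $\psi(s):=e^{(\rho+\delta)s}\Psi(s)$ to smooth positive functions on $\mathbb R$, constant near $\pm\infty$, with $\psi$ nondecreasing. Put
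$$\varepsilon:=2/\sigma^2,\qquad\phi(x):=\psi(\varepsilon\log x),\qquad f(x):=x\,g(\varepsilon\log x).\tag{4.1}$$
The quantities $x\phi'/\phi$, $xf'/f-1$ and $xf''/f'$ are $O(\varepsilon)$, uniformly in $x$. So these data meet the requirements of the theorem for large $\sigma$.

**Lemma 4.3.** *Fix $0<m<M$. For the data (4.1), as $\sigma\to\infty$,*
$$Q_t(P)\to G(t)\,\mathbb E\xi+\int_0^TK(t,s)P_s\,ds,\qquad K(t,s):=\int_0^{t\wedge s}G(t-v)\Psi(s-v)\,dv,$$
*uniformly in $t\in[0,T]$ and in prices with $m\le P\le M$.*

*Proof.* Let $\tilde B_t:=B_t-\sigma(t-v)_+$, a Brownian motion under $\mathbb P^{1,v}$. Then $\varepsilon\log Y_t$ differs from $|t-v|-v$ by at most $\zeta:=(2/\sigma)\sup_{[0,T]}|\tilde B|+\varepsilon\delta T$. Hence, for $v,w\le s$,
$$\big|\varepsilon\log Y_{w,s}-(s-v)+|w-v|\big|\le2\zeta .$$
By (3.1), $c(T-w)\le u_w\le C$, with constants independent of $\sigma$. Formula (2.1) therefore gives
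$$\varepsilon\log X_s\le s-v+2\zeta+\varepsilon\log(\xi+CT).$$
For a lower bound, fix $a>0$. If $v\ge a$, keep only the investment made during $[v-a,v]$. Otherwise keep only $Y_s\xi$. This gives
$$\varepsilon\log X_s\ge s-v-a-2\zeta+\varepsilon\log\min(\xi,ca^2/2).$$
Thus $\varepsilon\log X_s\to s-v$ in $\mathbb P^{1,v}$-probability, uniformly in $v\le s$ and in $P$.

The fixed point equation reads
$$u_v=\int_v^Te^{-(\rho+\delta)(s-v)}P_s\,\mathbb E^{1,v}[\psi(\varepsilon\log X_s)\mid\mathcal F_v]\,ds.$$
It follows that $u_v\to\int_v^T\Psi(s-v)P_s\,ds$ in $L^1$, uniformly in $v$ and $P$. It remains to pass to the limit in
$$Q_t(P)=e^{-\delta t}\,\mathbb E^{1,0}[\xi g(\varepsilon\log X_t)]+\int_0^te^{-\delta(t-v)}\,\mathbb E^{1,v}[u_vg(\varepsilon\log X_t)]\,dv.\qquad∎$$

We choose the kernels so that a high price in one short time window depresses the price in the others. This is the lateral inhibition mechanism familiar from neural fields [1].

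*Proof of Theorem 4.2.*

*Choice of kernels.* Since $\beta>1$, we can fix $N$ so large that
$$N':=9^{-\beta}N/2>9,\qquad4nN(N')^{-\beta}\le1.$$
Take distinct $t_1,\dots,t_n\in(2T/3,5T/6)$ and $0<d<\frac13\min_{i\ne j}|t_i-t_j|$.

Let $\Psi_0$ be smooth and positive, equal to $1$ where $|s-T/3|\le d$ and to $N$ where $|s-T/3|\ge2d$. Choose $\mu$ so that $\Psi_1(s):=e^{\mu s}\Psi_0(s)$ is nondecreasing. Let $G_1\ge0$ be smooth and supported in $[T/3-d,T/3+d]$, with $\int G_1(s)e^{\mu s}ds=1$.

Let $K_1$ be the kernel formed from $G_1,\Psi_1$ as in Lemma 4.3. Put $y_i:=we^{-\mu t_i}$, where $w>0$. Then
$$K_1(t_i,t_i)=1,\qquad K_1(t_i,t_j)=Ny_i/y_j\quad(i\ne j).$$
Let $W_i\subset W_i'$ be the closed intervals centered at $t_i$ of lengths $y_i^{1+\beta}$ and $2y_i^{1+\beta}$. Fix $w$ so small that the $W_i'$ are disjoint subsets of $(T/2,T)$ and
$$\tfrac12K_1(t_i,t_j)<K_1(t,s)<2K_1(t_i,t_j)\quad\text{on }W_i'\times W_j'.\tag{4.2}$$
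Choose $H\ge\max_iy_i$ with $T(\|K_1\|_\infty+1)H^{-\beta}\le\min_iy_i$. Choose a smooth $h$ with $h=2y_i$ on $W_i$, $h\ge2y_i$ on $W_i'$, and $h=2H$ elsewhere. Finally, set
$$G:=G_1/a+h/\mathbb E\xi,\qquad\Psi:=a\Psi_1.$$
The resulting kernel is $K=K_1+O(a)$. Fix $a>0$ so small that $K(t,s)$ obeys the bounds in (4.2) and $K\le\|K_1\|_\infty+1$. Note that $G\,\mathbb E\xi\ge h$, with equality on $(T/2,T]$.

*Invariant sets.* Define
$$\Lambda(q)_t:=G(t)\,\mathbb E\xi+\int_0^TK(t,s)q_s^{-\beta}ds,$$
and fix $M>\max\Lambda(h/2)+N'\max_jy_j$. Let $\mathcal C_i$ be the set of continuous $q$ such that
$$h/2\le q\le M,\qquad q\le9y_i\text{ on }W_i,\qquad q\ge N'y_j\text{ on }W_j'\text{ for all }j\ne i.$$
These sets are nonempty, closed, convex and pairwise disjoint.

Let $q\in\mathcal C_i$. Then $h\le\Lambda(q)\le\Lambda(h/2)$. For $t\in W_i$, split the integral over $W_i'$, the other windows, and the remainder. This gives
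$$\Lambda(q)_t\le2y_i+4y_i+4nN(N')^{-\beta}y_i+y_i\le8y_i.$$
For $t\in W_j'$ with $j\ne i$, integrating over $W_i$ alone gives
$$\Lambda(q)_t\ge2y_j+\frac{Ny_j}{2y_i}\,y_i^{1+\beta}(9y_i)^{-\beta}=(2+N')y_j.$$
So $\Lambda(q)$ satisfies every constraint defining $\mathcal C_i$ with a fixed positive margin. By Lemma 4.3, $\Gamma(\mathcal C_i)\subset\mathcal C_i$ for all large $\sigma$. Lemma 3.2 and Schauder's theorem give an equilibrium in each $\mathcal C_i$. ∎

### 4.2. The infinite time horizon case

Here the price remains exactly that of [6], and only $\Phi$ changes.

**Theorem 4.4.** *Let $T=\infty$, $f(x)=x$, $r\in(0,1)$ and $\beta+r>1$, with $\rho,\delta>0$ arbitrary. Take any $\theta$ with $\max(0,1-\beta)<\theta<r$, and set*
$$\sigma^2=\frac{2(\rho+\delta+\delta\theta)}{\theta(1+\theta)}.\tag{4.3}$$
*For every $\xi$ and every $n$, there are $C>0$, $R>1$ and $p\in(\theta,r)$ such that, for*
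$$\Phi'(x)=C\min\{\max(x,1),R\}^p,$$
*the set of equilibria has Hausdorff dimension at least $n$ in the supremum norm.*

Condition (4.3) says that $\lambda(1+\theta)=\rho$. Put $\nu:=\lambda'(1+\theta)>0$ and $\gamma:=\beta/(1-\theta)>1$. For $\mu>0$, consider the probability density
$$k(s):=\frac{\mu e^{\mu s}}{e^\mu-1}\,\mathbf 1_{[0,1]}(s).$$
For $\alpha>0$ and large $L$, we take as marginal revenue
$$\phi_L(x):=\frac\alpha L\,\bar x^{\theta}\,k\Big(\frac{\log\bar x}{\nu L}\Big),\qquad\bar x:=\min\{\max(x,1),R\},\qquad R:=e^{\nu L}.$$
It has the required form, with $p=\theta+\mu/(\nu L)$.

Let $\ell:=\log\log L$. Let $\mathcal A_L$ be the set of bounded prices with $\int_0^\ell P\le\sqrt L$ and $\frac12\le P\le2$ on $[\ell,\infty)$. For such a price, write $u=u^P$, $X=X^u$, and
$$A_t(P):=\alpha\int_0^1k(s)P_{t+Ls}\,ds.$$
Constants below may depend on $\alpha$ and $\mu$, but not on $L$, $P$ or $t$.

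For fixed $t$, let $\widehat{\mathbb E}_t$ denote conditional expectation given $\mathcal F_t$ under $\mathbb P^{1+\theta,t}$. Set
$$V_s:=1/Y_{t,t+s},\qquad Z_s:=V_sX_{t+s}=X_t+\int_0^sV_vu_{t+v}\,dv.$$
The fixed point equation becomes
$$u_t=\int_0^\infty P_{t+s}\,\widehat{\mathbb E}_t\big[V_s^\theta\phi_L(Z_s/V_s)\big]\,ds.\tag{4.4}$$
Under this measure, $-\log V_s$ is Gaussian with mean $\nu s$ and variance $\sigma^2s$. Since $\lambda(\theta)<0$,
$$\widehat{\mathbb E}_tV_s\le e^{-\rho s},\qquad\widehat{\mathbb E}_tV_s^\theta=e^{-(\rho+\delta)s}.\tag{4.5}$$

**Lemma 4.5.** *There are $c_0,K_0,C_1>0$ such that, for large $L$ and all $P\in\mathcal A_L$,*
$$c_0\le u\le K_0(1+X^\theta),\qquad Q(P)\le C_1.$$

*Proof.* As $u$ is bounded, there is some $K\ge1$ with
$$u\le K+K^{1-\theta}X^\theta.\tag{4.6}$$
Since $Z$ is nondecreasing, $Z_s\le X_t+K\int_0^sV+K^{1-\theta}Z_s^\theta\int_0^sV^{1-\theta}$. Young's inequality gives the pathwise bound
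$$(1-\theta)Z_s\le X_t+KI_s,\qquad I_s:=\int_0^sV_v\,dv+\Big(\int_0^sV_v^{1-\theta}dv\Big)^{1/(1-\theta)}.\tag{4.7}$$
By (4.5) and Minkowski's inequality, $\sup_s\widehat{\mathbb E}_tI_s\le C$. Also $L\phi_L(x)\le C\min(1+x,R)^\theta$. Jensen's inequality and (4.5) then yield
$$L\,\widehat{\mathbb E}_t\big[V_s^\theta\phi_L(Z_s/V_s)\big]\le C\min\big\{(K+X_t)^\theta,\ e^{\nu\theta L-(\rho+\delta)s}\big\}.\tag{4.8}$$
Splitting (4.4) at $s=\nu\theta L/(\rho+\delta)$, we obtain $u\le C_0(K^\theta+X^\theta)$, with $C_0$ independent of $K$.

If $K\ge2$ and $K^{1-\theta}\ge2C_0$, it follows that (4.6) holds with $K/2$ in place of $K$. Repeating this, we get (4.6) with a fixed $K=K_0$. Then $Q'\le-\delta Q+K_0(1+Q^\theta)$ a.e., which bounds $Q$.

For the lower bound, let $m:=\operatorname{ess\,inf}u$, which is positive by (3.1). We have $L\phi_L(x)\ge c\min(x,R)^\theta$. Hence, for $s\ge1$,
$$LV_s^\theta\phi_L(Z_s/V_s)\ge c\min\Big\{m\int_0^1V_v\,dv,\ RV_s\Big\}^\theta .$$
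For $s\in[L/4,L/2]$, we have $P_{t+s}\ge\frac12$, and the $\mathbb P^{1+\theta,t}$-probability of $\{RV_s\ge1\}$ tends to one uniformly. So (4.4) gives $m\ge c\min(m,1)^\theta$. Since $\theta<1$, this bounds $m$ from below. ∎

**Lemma 4.6.** *Fix $M,h\ge1$. On the event $\{X_t\le M\}$,*
$$\big|u_t-A_t(P)\,\widehat{\mathbb E}_tZ_h^\theta\big|\le C_Me^{-\theta(1-\theta)\rho h}+o(1).$$
*Here $C_M$ does not depend on $h$. The term $o(1)$ is deterministic and tends to zero as $L\to\infty$, uniformly in $t\ge0$ and $P\in\mathcal A_L$.*

*Proof.* Let $g_L(x):=Lx^{-\theta}\phi_L(x)$. It equals $\alpha k(\log x/(\nu L))$ on $[1,R]$ and $\alpha k(1)(R/x)^\theta$ beyond $R$. Rescaling time in (4.4) gives
$$u_t=\int_0^\infty P_{t+Ls}\,\widehat{\mathbb E}_t\big[Z_{Ls}^\theta\,g_L(Z_{Ls}/V_{Ls})\big]\,ds.$$
For $Ls\ge1$, Lemma 4.5 and (4.7) give $c_0\int_0^1V\le Z_{Ls}\le C(M+I_{Ls})$. These bounds are independent of $\mathcal F_t$, and their logarithms are tight. Hence $\log(Z_{Ls}/V_{Ls})/(\nu L)\to s$, and so $g_L(Z_{Ls}/V_{Ls})\to\alpha k(s)$, in conditional probability. The convergence is uniform in $t$, in $P$, and for $s$ in compact subsets of $(0,\infty)\setminus\{1\}$.

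Both $Z_{Ls}^\theta g_L(Z_{Ls}/V_{Ls})$ and $Z_{Ls}^\theta$ are at most $C(V_{Ls}+Z_{Ls})^\theta$, so they are bounded in conditional $L^{1/\theta}$. By (4.8), the conditional expectation in the integral is at most $C_M\min\{1,e^{\nu\theta-(\rho+\delta)s}\}$. Prices before time $\ell$ contribute $O(L^{-1/2})$, and all later prices are at most $2$. Uniform integrability and dominated convergence therefore give
$$u_t=\alpha\int_0^1k(s)P_{t+Ls}\,\widehat{\mathbb E}_tZ_{Ls}^\theta\,ds+o(1).$$
For $s\ge h$, Lemma 4.5 and Hölder's inequality give
$$\widehat{\mathbb E}_t[Z_s-Z_h]\le K_0\int_h^s\Big(\widehat{\mathbb E}_tV_v+(\widehat{\mathbb E}_tV_v)^{1-\theta}(\widehat{\mathbb E}_tZ_v)^\theta\Big)dv\le C_Me^{-(1-\theta)\rho h}.$$
Now use $0\le Z_s^\theta-Z_h^\theta\le(Z_s-Z_h)^\theta$ and Jensen's inequality to replace $Z_{Ls}$ by $Z_h$. The range $Ls<h$ contributes $o(1)$. ∎

To identify the limit, take $B$ two-sided and independent of $\xi$. Let $\mathcal F_t$ be generated by $\xi$ and the increments of $B$ before time $t$. For a nonnegative adapted process $v$ on $\mathbb R$, define
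$$\mathcal X_t(v):=\int_{-\infty}^tY_{s,t}v_s\,ds,\qquad\mathcal S_t(v):=\lim_{h\to\infty}\widehat{\mathbb E}_t\big[(V_h\mathcal X_{t+h}(v))^\theta\big].$$
The limit is increasing, so $\mathcal S(v)\ge\mathcal X(v)^\theta$. The map $\mathcal S$ preserves order and is homogeneous of degree $\theta$.

**Lemma 4.7.** *Let $v,w$ be bounded away from zero, with $\mathcal X(v)$ and $\mathcal X(w)$ finite. Suppose that*
$$v\le\mathcal S(v),\qquad v\le K\big(1+\mathcal X(v)^\theta\big),\qquad w\ge\mathcal S(w)$$
*for some constant $K$. Then $v\le w$.*

*Proof.* We have $w\ge c(1+\mathcal X(w)^\theta)$. So for a large constant $a$, the process $\tilde w:=aw$ satisfies $\tilde w\ge K(1+\mathcal X(\tilde w)^\theta)$.

Put $N:=\mathcal X(v)/Y$ and $\tilde N:=\mathcal X(\tilde w)/Y$. Their paths are positive, locally absolutely continuous, and vanish at $-\infty$. Moreover,
$$(N^{1-\theta})'\le(1-\theta)K\big(Y^{-1}N^{-\theta}+Y^{\theta-1}\big),$$
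and $\tilde N$ satisfies the reverse inequality. Thus $N^{1-\theta}-\tilde N^{1-\theta}$ is nonincreasing wherever it is positive. Since it vanishes at $-\infty$, it is never positive.

It follows that $v\le K(1+\mathcal X(\tilde w)^\theta)\le aw$. Applying $\mathcal S$ repeatedly gives $v\le a^{\theta^j}w$ for every $j$. ∎

The next proof uses upper and lower limits in the manner of Barles and Perthame [4].

**Proposition 4.8.** *There is $q_*\in(0,\infty)$, independent of $\alpha$, such that*
$$\lim_{L\to\infty}\ \sup_{P\in\mathcal A_L}\ \sup_{t\ge\ell}\ \big|Q_t(P)-q_*A_t(P)^{1/(1-\theta)}\big|=0.$$

*Proof.* Take any sequences $L_j\to\infty$, $P^j\in\mathcal A_{L_j}$ and $t_j\ge\log\log L_j$. After passing to a subsequence, $A_{t_j}(P^j)\to A\in[\alpha/2,2\alpha]$. Then $A_{t_j+t}(P^j)\to A$ for each fixed $t$, because the shift changes this average by $O((|t|+\sqrt{L_j})/L_j)$.

By Proposition 3.1, the optimal control is a nonanticipative functional of $\xi$ and $B$. We can therefore realize the $j$th problem on the two-sided space, starting at time $-t_j$. Call its control and capacity $u^j$ and $X^j$, and extend both by zero to earlier times. Set
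$$\overline u:=\limsup_ju^j,\qquad\underline u:=\liminf_ju^j\ge c_0.$$

Applying (4.7) from the starting time gives
$$(1-\theta)X_t^j\le Y_{-t_j,t}\,\xi+K_0H_t,\qquad H_t:=\int_{-\infty}^tY_{s,t}\,ds+\Big(\int_{-\infty}^tY_{s,t}^{1-\theta}ds\Big)^{1/(1-\theta)}.$$
By Minkowski's inequality, $\mathbb EH_t$ is a finite constant. Also $Y_{-t_j,t}\to0$ a.s. Hence $\sup_jX^j$ has locally bounded paths, $\overline u\le C(1+H^\theta)$, and $\mathcal X(\overline u)$ is finite.

For $s<t$, the reverse Fatou lemma gives
$$\limsup_jX_t^j\le CY_{s,t}H_s+\int_s^tY_{v,t}\overline u_v\,dv.$$
The term $Y_{s,t}H_s$ consists of tails of convergent integrals, so it vanishes as $s\to-\infty$. Together with Fatou's lemma, this yields
$$\mathcal X(\underline u)\le\liminf_jX^j\le\limsup_jX^j\le\mathcal X(\overline u).$$
In particular, $\overline u\le K_0(1+\mathcal X(\overline u)^\theta)$.

Apply Lemma 4.6 on the event $\{\sup_jX_t^j\le M\}$. Both conditional Fatou inequalities apply there, since $Z_h^j\le C(M+I_h)$. Letting $j$, then $h$, then $M$ tend to infinity, we obtain
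$$\overline u\le A\,\mathcal S(\overline u),\qquad\underline u\ge A\,\mathcal S(\underline u).$$
So Lemma 4.7 applies to $v=A^{-1/(1-\theta)}\overline u$ and $w=A^{-1/(1-\theta)}\underline u$. It also applies when $v$ and $w$ come from different sequences or different values of $\alpha$. Hence there is a single process $u^*$ such that $u^j\to A^{1/(1-\theta)}u^*$ a.e., for all these choices.

By Lemma 4.5, $\mathbb E[(u_s^j)^{1/\theta}]\le C$. We may therefore pass to the limit in (3.2):
$$Q_{t_j}(P^j)\to q_*A^{1/(1-\theta)},\qquad q_*:=\int_{-\infty}^0e^{\delta s}\,\mathbb Eu_s^*\,ds\in(0,\infty).$$
The sequences were arbitrary, so the convergence is uniform. ∎

We now study the linear part of the limiting equation. On the bounded continuous functions on $[0,\infty)$, define
$$(\mathcal M\pi)(\tau):=\int_0^1k(s)\pi(\tau+s)\,ds,\qquad\mathcal D\pi:=\pi+\gamma\mathcal M\pi.$$
We use Wiener's lemma [9, Chapter 2]: if $\kappa\in L^1(\mathbb R)$ and $1+\hat\kappa$ has no real zero, then $1/(1+\hat\kappa)=1+\hat\chi$ for some $\chi\in L^1(\mathbb R)$. Here the hat denotes the Fourier transform.

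**Lemma 4.9.** *For every $n$, there is $\mu>0$ such that $\dim\ker\mathcal D\ge n$ and $\mathcal D$ has a right inverse of the form*
$$(\mathcal Gg)(\tau)=g(\tau)+\int_0^\infty\chi(\tau-s)g(s)\,ds,\qquad\chi\in L^1(\mathbb R).$$

*Proof.* We have $\mathcal De^{z\tau}=D(z)e^{z\tau}$, where
$$D(z)=1+\gamma\,\frac{\mu}{\mu+z}\,\frac{e^z-e^{-\mu}}{1-e^{-\mu}}.$$
As $\mu\to\infty$, this converges locally uniformly to $1+\gamma e^z$, whose zeros are $-\log\gamma+(2j+1)\pi i$. Recall that $\gamma>1$. By Hurwitz's theorem, for large $\mu$ the function $D$ has $n$ distinct zeros with $\operatorname{Re}z<0<\operatorname{Im}z$. The corresponding functions $\operatorname{Re}e^{z\tau}$ are linearly independent elements of $\ker\mathcal D$.

If $D(i\omega)=0$ with $\omega$ real, then
$$\gamma e^{i\omega}=\gamma e^{-\mu}-(1-e^{-\mu})(1+i\omega/\mu).$$
The real part gives $\gamma\cos\omega=-1+O(e^{-\mu})$. The imaginary part then gives $|\omega|=\mu\sqrt{\gamma^2-1}+O(\mu e^{-\mu})$. These are incompatible when $\mu\sqrt{\gamma^2-1}$ is a large multiple of $2\pi$, and we choose such a $\mu$.

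Wiener's lemma now inverts $\mathcal D$ on $L^\infty(\mathbb R)$. Given $g$, extend it by zero, apply this inverse, and restrict to $[0,\infty)$. The result is a right inverse, because $(\mathcal D\pi)(\tau)$ involves only the values of $\pi$ on $[\tau,\tau+1]$. ∎

*Proof of Theorem 4.4.* Fix $\mu$ as in Lemma 4.9, and set $\alpha:=q_*^{\theta-1}$. Choose $\eta\in(0,\log2)$ with $\gamma\eta\|\mathcal G\|\le\frac12$.

Let $\mathcal C$ be the set of pairs $(y,\pi)\in C[0,\ell]\times C[0,\infty)$ with
$$e^{-\delta t}\mathbb E\xi\le y_t\le C_1,\qquad\|\pi\|_\infty\le\eta.$$
It is nonempty, convex, and closed under locally uniform convergence. To each pair associate the price
$$P_t:=y_t^{-\beta}\quad(t<\ell),\qquad P_{\ell+L\tau}:=e^{\pi(\tau)}\quad(\tau\ge0).$$
Since $\int_0^\ell P\le\ell(\mathbb E\xi)^{-\beta}(\log L)^{\beta\delta}$, all these prices belong to $\mathcal A_L$ for large $L$. Define
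$$g(\tau):=\gamma(\mathcal M\pi)(\tau)-\beta\log Q_{\ell+L\tau}(P).$$
By Proposition 4.8 and the choice of $\alpha$,
$$g=\gamma\big(\mathcal M\pi-\log\mathcal Me^\pi\big)+o(1),$$
uniformly in $\tau$ and on $\mathcal C$. Jensen's inequality and Hoeffding's lemma give $0\le\log\mathcal Me^\pi-\mathcal M\pi\le\eta^2/2$. We can therefore fix $L$ so large that $p<r$ and $\|g\|_\infty\le\gamma\eta^2$ throughout $\mathcal C$. This fixes $\Phi$.

Let $h\in\ker\mathcal D$ with $\|h\|_\infty\le\eta/2$, and consider the map
$$(y,\pi)\longmapsto\big(Q(P)|_{[0,\ell]},\ h+\mathcal Gg\big).$$
It sends $\mathcal C$ into itself, by (3.2), Lemma 4.5 and the choice of $\eta$. Convolution with an $L^1$ function sends bounded families to equicontinuous ones and respects bounded pointwise convergence. By Lemma 3.2 and the Arzelà–Ascoli theorem, the map is therefore continuous with relatively compact range. The Schauder–Tychonoff theorem gives a fixed point.

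At this fixed point, $y=Q(P)$ on $[0,\ell]$. Also $\mathcal D\pi=g$, which says that $\pi(\tau)=-\beta\log Q_{\ell+L\tau}(P)$. Thus $P=Q(P)^{-\beta}$ at all times, and $q=Q(P)$ is an equilibrium.

Finally, $h$ can be recovered from $q$ through
$$h=\pi-\mathcal G\mathcal D\pi,\qquad\pi(\tau)=-\beta\log q_{\ell+L\tau}.$$
The equilibria just constructed satisfy $q\ge e^{-\eta/\beta}$ on $[\ell,\infty)$, so this map is Lipschitz on them. Its image is a ball in $\ker\mathcal D$, of dimension at least $n$. Lipschitz maps do not increase Hausdorff dimension, and the theorem follows. ∎

Combining Theorems 4.1 and 4.4 gives the threshold.

**Corollary 4.10.** *Let $T=\infty$, $f(x)=x$ and $r\in(0,1)$, and fix any $\rho,\delta,\beta,\xi$. The game has exactly one equilibrium for every $\sigma>0$ and every $\Phi\in\mathcal R_r$ if and only if $\beta+r\le1$.*

#### 4.2.1. Economic interpretation and scope

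**Size of the volatility.** For $\beta\ge1$, formula (4.3) covers every $\sigma^2>\rho+2\delta$, for a suitable $r<1$. The simulations in [6] use $\beta=2$, $\delta=0.01$ and $\rho=0.03$, which satisfy $\beta<1+\rho/\delta$. With these values, every $\sigma>\sqrt{0.05}\approx0.224$ admits an example.

**Oscillations.** The equilibria constructed above satisfy $\|\pi-h\|_\infty\le\gamma\|\mathcal G\|\eta^2$. Take $h(\tau)=\frac\eta2\operatorname{Re}e^{z\tau}$, with $z$ one of the zeros in Lemma 4.9. If $\eta$ is chosen small enough, average capacity crosses the level $1$ at least any prescribed number of times. The monotone adjustment found in [6] is thus lost as well.

**Scope.** The examples have small relative curvature when $r$ or $\eta$ is small, but $\Phi'$ varies substantially over the full range of firm sizes. The threshold is uniform in $\sigma$, and we do not determine the uniqueness region at a fixed volatility. We also do not treat concave $\Phi$, or the borderline value $\beta=1$ in Theorem 4.2.

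## 5. The deterministic model

The examples of Section 4 allow a constant $\xi$. In that case, setting $\sigma=0$ and leaving all other data unchanged removes the multiplicity.

**Proposition 5.1.** *Let $\sigma=0$ and let $\xi$ be constant. Under Assumption 2.1, there is at most one equilibrium, for every $\beta>0$ and every $T\le\infty$.*

*Proof.* By Proposition 3.1, optimal controls are deterministic. An equilibrium therefore has $q=f(X)$ and solves
$$X'=u-\delta X,\qquad u'=(\rho+\delta)u-X\,m(X),\qquad m(x):=f(x)^{-\beta}\phi(x)/x.$$
The function $m$ is decreasing, because $r<1$.

Given two equilibria, put $w:=e^{-\rho t}(u\tilde X-\tilde uX)$ and $y:=X/\tilde X-1$. Then
$$y'=e^{\rho t}w/\tilde X^2,\qquad w'=e^{-\rho t}X\tilde X\big(m(\tilde X)-m(X)\big).$$
Thus $w'y\ge0$, and so $(wy)'\ge e^{\rho t}w^2/\tilde X^2$.

The product $wy$ vanishes at $t=0$. It also vanishes as $t\to T$: by (3.1) when $T<\infty$, and by (3.1) together with Lemma 3.2 when $T=\infty$. Hence $w\equiv0$ and $y\equiv0$. ∎
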